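# Safety-Aware Task Composition under Stochastic Dynamics Requires the Whole Map

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-shot task composition lets a reinforcement learning (RL) agent meet new safety constraints by combining a small library of trained value functions. Its exact guarantees assume deterministic dynamics. We show that no choice of library or composition rule can remove this assumption, even in two-dimensional grid worlds whose hazards are single cells. We make three contributions:

i) On stochastic grids of side $O(N)$ with only $O(\log N)$ hazards, any composition method that succeeds with constant probability must consult $\Omega(N^2)$ bits at a single state, although every task can be completed with probability one. This matches the cost of storing the entire map. Under deterministic dynamics, $O(\log^3 N)$ bits suffice.

ii) The same bound holds for almost-sure safety in slippery grid worlds with walls and holes, at every positive slip probability.

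iii) When at most $q$ of $m$ constraints are active and good trajectories meet few hazards, a library of size logarithmic in $m$ gives near-optimal composition under arbitrary stochastic dynamics, including continuous action spaces. Its exponential dependence on $q$ is necessary.

## 1 Introduction

A deployed agent often learns which places are off limits only after training has ended. With $m$ possible hazards there are $2^m$ possible restrictions, so training for each is impractical. Task composition offers an alternative: train a few base tasks, and compute the action for a new task from their values at the current state. The Boolean task algebra of Nangue Tasse et al. [12] does this for reachability. Leahy, Mann, and Serlin [10] extend it to avoidance constraints and continuous actions.

Both papers prove correctness for deterministic Markov decision processes (MDPs). Leahy et al. list determinism as a limitation and expect it to be easy to relax in practice. The issue matters most for safety, because noise can push an agent into a region that it planned to avoid. The minimum and maximum rules need not be optimal under noise, but that leaves the main question open. Could different base tasks, richer learned features, or a planner over regions restore the guarantee?

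We answer this in the negative, in the setting where a positive answer seems most likely. The world is a flat grid, moves go to adjacent cells, and each hazard is one cell. Without noise, this case is solved by a small table of distances between hazards. With noise, logarithmically many hazards can serve as an address that selects one cell of the map, and the agent's first decision must depend on that cell.

**Contributions:** We measure a composition method by the number of bits it consults at a state. (1) We prove a tight $\Theta(N^2)$ bound for stochastic grid worlds, which is exponential in the number of hazards (Theorem 1). It holds for every representation and allows unlimited computation. (2) We obtain the same bound for almost-sure success under FrozenLake-style slipping, and for Boolean reachability with absorbing goals (Theorems 2 and 3). (3) We give a composition rule for a bounded number of constraints in general MDPs, and a lower bound showing that its library cannot be much smaller (Theorems 4 and 5).

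**Related work:** Our starting point is [10]. Skill Machines [14] and Comp-LTL [3] use composed policies for temporal logic tasks, and [13] gives approximate guarantees for Boolean composition under stochastic dynamics. The closest negative result is by Terrés-Caballero and van Hoof [16], who exhibit a stochastic MDP with a different optimal action for every goal set. That example has exponentially many actions. It also does not bound the size of a representation, since a short rule can generate many policies. Richens et al. [15] show that an agent competent at long sequences of goals determines the transition model. Their result applies to every finite communicating environment, but their goals may name arbitrary states and actions. Ours is a worst-case result that uses plain reach-avoid tasks over $O(\log N)$ fixed cells.

Exponential bounds are easy for arbitrary transition graphs. The difficulty here is the plane. The unsafe set depends monotonically on the forbidden set, and monotone circuits cannot cross two signals in the plane [11, 4], so ordinary address decoders are unavailable. The idea of multiplying the number of separating curves at each terminal comes from the lower bound of Karpov et al. [7] for planar cut sparsifiers. That bound concerns exact cut values, whereas we need a gap between success and near-certain failure. We also use the rectangular growth of bootstrap percolation [5] and the bimartingales of Aumann and Hart [1].

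The library in Section 4 adapts replacement path coverings [17], in the hashing form of Karthik and Parter [8]. Its switching rule is a variant of generalized policy improvement [2].

## 2 Problem formulation

### 2.1 Markov decision processes and grid worlds

An environment is a labeled MDP with states $\mathcal S$, actions $\mathcal A$, a transition kernel, a labeling function $L$, and a start state. The propositions are $\mathit{goal}$ and $m$ *hazards*. Goal states end the episode. As in [10], a hazard does not physically stop the agent. Whether it may be entered depends on the task.

In a *grid world*, the states are cells of a square grid, and each action leads to the current cell or one of its four neighbors. Each cell has at most four actions. The transition probabilities may depend on the cell.

A *lake* is a grid world with the same motion rule everywhere. The agent picks one of four directions. It moves that way with probability $1-\eta$, and in each perpendicular direction with probability $\eta/2$. Adjacent cells may be separated by a wall, and a move into a wall leaves the agent in place. Some cells are *holes*, which are absorbing and are not goals.

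### 2.2 Safety properties

For a set $B$ of hazards, consider the task
$$\phi_B=\mathit{goal}\wedge\bigwedge_{p\in B}\neg p .$$
A state whose label meets $B$ is *forbidden*.

**Definition 1 (Success).** An execution *succeeds* on $\phi_B$ if it reaches a goal state without visiting a forbidden state.

A successful execution is a safety path in the sense of [10]. Prioritized safety also minimizes the number of other symbols produced. Our lower bounds hold without that extra requirement.

### 2.3 Problem definition

**Definition 2 (Composition scheme).** A *composition scheme of size $b$* for a class of environments has two parts.

1. A training procedure sees the environment and outputs a global *table* and a *record* for each state. These are bit strings of fixed lengths. The table and one record together have $b$ bits.
2. A deployed policy sees the task, the table, and the states, actions, and records encountered so far. It has no other access to the environment.

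Both parts may be randomized and computationally unbounded.

In [10, 12], the record of $s$ lists the values $\bar Q(s,g,a)$ of the base tasks at finite precision. A record could equally hold successor features or actor outputs. The table could hold a transition system over regions, as in [3], or the weights of a task-conditioned network.

**Problem 1.** How large must a composition scheme be to complete feasible safety tasks? Does size polynomial in the number of labeled regions and $\log|\mathcal S|$ suffice?

### 2.4 Composition under deterministic dynamics

For single-state regions and deterministic dynamics, the familiar landmark construction [6] answers Problem 1.

**Proposition 1.** Finite deterministic MDPs with $g$ labeled regions, each a single state, have a scheme of size $O(g^2\log(|\mathcal S||\mathcal A|))$ that follows a shortest prioritized safety path for every feasible task.

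## 3 Hazard-addressed grid worlds

Fix integers $k\ge2$ and $D\ge1$ with $N=k^D\ge4$, and put
$$\lambda=N^{-5},\qquad \delta=N^{-7D-9}.$$
Cells are written $(c,r)$, with the column $c$ increasing eastward and the row $r$ increasing northward. The action $\mathsf{horiz}$ moves east or west with probability $1/2$ each. The action $\mathsf{vert}$ moves north or south with probability $1/2$ each.

### 3.1 The decoder

*Stage $n$* consists of the cells $0\le c\le n$, $1\le r\le kn$. Write $r=an+\rho$ with $0\le a<k$ and $1\le\rho\le n$, and call $a$ the *block* of the row. There are three kinds of cell.

| Cell | Location | Actions |
|---|---|---|
| lift | $c=0$ | one action: north with probability $1-\lambda$, otherwise east (always east in the top row) |
| choice | $1\le c<\rho$ | south, or $\mathsf{horiz}$ |
| belt | $c\ge\rho$ | one action: south if $a\ge1$, east if $a=0$ |

The $k-1$ lift cells $(0,an)$, $1\le a<k$, carry distinct hazards. *Entry lane* $r$ is the cell $(0,r)$. *Exit lane* $\ell\le n$ is the eastward move out of $(n,\ell)$.

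```
row 9   >  o  o  v
row 8   L  o  v  v
row 7   L  v  v  v
row 6   !  o  o  v
row 5   L  o  v  v
row 4   L  v  v  v
row 3   !  o  o  >    exit 3
row 2   L  o  >  >    exit 2
row 1   L  >  >  >    exit 1
```
*Figure 1: Stage 3 for $k=3$. `L` is a lift cell, `!` a lift cell with a hazard, and `o` a choice cell. Arrows are forced moves.*

A *decoder* places stages $N/k,N/k^2,\dots,1$ from west to east with their bottom rows aligned. The exit lanes of each stage lead to the entry lanes of the next. The decoder has $N$ entry lanes, width at most $2N$, and a single exit, its *outlet*.

To *set the decoder to* $t\in\{0,\dots,N-1\}$, write $t$ in base $k$. In stage $n$, let $d$ be the digit of weight $n$, and forbid $(0,dn)$ if $d\ge1$. We call lanes $1,\dots,t$ *bad* and the others *good*. Lemma 1 shows that exactly the good lanes can be traversed without risk. The decoder thus represents $t$ by a single boundary between bad and good lanes, and no two signals have to cross.

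### 3.2 The array and the complete world

The *array* consists of the cells $1\le c,r\le N$. Every array cell has the actions $\mathsf{horiz}$, $\mathsf{vert}_E$, and $\mathsf{vert}_W$. The last two perform $\mathsf{vert}$ with probability $1-\lambda$, and otherwise *slip* one cell east or west, respectively. Some cells are *marked*, and these also have the action $\mathsf{vert}$.

Attach a rotated or reflected decoder to each side of the array, pointing outward, so that a step out of the array lands on an entry lane. For $2\le i,j\le N-1$, *task $(i,j)$* sets the decoders as follows.

| Side | Lane $\ell$ lies in | Setting | Bad lanes |
|---|---|---|---|
| west | row $\ell$ | $i$ | rows $\le i$ |
| south | column $\ell$ | $j-1$ | columns $<j$ |
| east | row $N+1-\ell$ | $N+1-i$ | rows $\ge i$ |
| north | column $N+1-\ell$ | $N-j$ | columns $>j$ |

The task divides the array into the *pinch* $(j,i)$ and four rectangles:
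$$P=\{c<j,\ r\le i\},\qquad P'=\{c>j,\ r\ge i\},$$
$$U=\{c\le j,\ r>i\},\qquad U'=\{c\ge j,\ r<i\}.$$

```
door -> U  U  U  U  P' P' P'
        U  U  U  U  P' P' P'
        P  P  P  *  P' P' P'     row i
        P  P  P  U' U' U' U'
        P  P  P  U' U' U' U'
```
*Figure 2: Entering $P$ or $P'$ carries risk. The pinch `*` can be passed without risk only if it is marked.*

The *door* is entry lane $N$ of the west decoder, which is the cell $(0,N)$ in array coordinates. Replace its action by a sure step into the array.

A *road* is a one-way path of cells with forced moves. Draw a square around the array and its decoders, and run a road straight from each outlet to the square. On the square, traffic from the south outlet runs counterclockwise, past the east outlet, the northeast corner, and the north outlet, until column $0$. Traffic from the west outlet runs clockwise to the same junction. From there a road runs south along column $0$ to the door.

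The northeast corner is the *lottery*. It sends the agent to an adjacent goal cell outside the square with probability $\delta$, and otherwise along the road. We call the whole structure a *module*. It has side $O(N)$, and its roads merge but never cross.

Finally, fix $R\ge2$ and a matrix $X=(X_{ij})_{2\le i,j\le N-1}$ with entries in $\{1,\dots,R\}$. The world $\mathcal W_X$ has $R$ modules side by side, each with its own hazards. Cell $(j,i)$ is marked in module $X_{ij}$ only. Task $(i,j)$ applies the settings above in every module.

Northwest of the modules is a column of $R$ *selector* cells, and the lowest is the start. At selector $a$, the agent may move north to the next selector, if there is one. It may instead take a road east and then south to the junction of module $a$. Higher selectors serve more distant modules, so these roads do not cross either.

### 3.3 Theoretical analysis and comparison of schemes

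We now state the main results. All proofs are in the Supplementary Material.

**Theorem 1.** Fix $R\ge2$. The grid worlds $\mathcal W_X$ have side $O(N)$ and $m=4RD(k-1)$ single-cell hazards. Each task $(i,j)$ forbids at most $4RD$ of them.

(a) In every world, every task can be completed with probability one in $N^{O(D)}$ expected steps. A scheme of size $O(N^2)$ achieves this.

(b) For every scheme of size $b$, the probability of success, averaged over worlds and tasks, is at most
$$\frac1R+\frac1N+\frac{\sqrt{Rb}}{N-2}.$$

Given any constant $\alpha>0$, take $R=\lceil3/\alpha\rceil$. Success probability $\alpha$ then requires size $\Theta(N^2)$. Two choices of parameters are of particular interest.

- With $k=2$ there are $m=O(\log N)$ hazards, and the required size is $2^{\Omega(m)}$. Proposition 1 needs only $O(m^3)$ bits for deterministic grids with these parameters.
- With $D$ fixed, the grid and the expected episode length are polynomial in $m$, and each task has $O(D)$ constraints. The required size is $\Omega(m^{2D})$. Since $D$ is arbitrary, no single polynomial bound covers these worlds.

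Each individual task has a successful policy described by $O(\log N)$ bits, namely $i$, $j$, and $X_{ij}$. The cost comes entirely from not knowing the constraints during training.

The worlds $\mathcal W_X$ use one-way roads and tuned probabilities. For almost-sure safety, neither is needed.

**Theorem 2.** For every slip probability $0<\eta<1$, there is a family of lakes of side $O(N)$, with $8D(k-1)$ single-cell hazards and two goal cells, and a set of tasks that can all be completed with probability one in every lake of the family. Every scheme that does so has size at least $(N-2)^2/2$.

A lake of side $O(N)$ is described by $O(N^2)$ bits, so this bound is also tight. With $O(\log N)$ hazards, the required size jumps from $O(\log^3N)$ at $\eta=0$ to $\Theta(N^2)$ at every $\eta\in(0,1)$.

The bound also applies to the reachability setting of [12], where every labeled state is absorbing. There, an execution is a *pure path* in the sense of [10] if it ends in a state satisfying the given Boolean formula.

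**Theorem 3.** Take $R=2$ and make every labeled cell of $\mathcal W_X$ absorbing. There is a set of Boolean formulas, each admitting a pure path with probability one in every such world, for which every scheme that achieves this has size at least $(N-2)^2/2$.

## 4 Few constraints and continuous action spaces

We now identify a regime in which composition survives noise. Allow arbitrary measurable state and action spaces, and $m\ge2$ hazards of any shape. Fix a bounded reward $r\ge0$ and a discount $\gamma<1$. Let $Y_t$ be the set of hazards seen in $s_0,\dots,s_t$. For a hazard set $F$, define
$$V_F^\pi(s)=\mathbb E_s^\pi\sum_{t\ge0}\gamma^t r(s_t,a_t)\,\mathbf 1[Y_t\cap F=\emptyset].$$
With a one-time unit reward at the goal, this is the discounted probability of success. Like [10], we assume that training returns an optimal stationary policy $\pi_F$, which we take to be measurable, and its value $V_F$.

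The *exposure* of $B$ at $s$ is the reward-weighted number of hazards met by its optimal policy:
$$\kappa_B(s)=\frac1{V_B(s)}\,\mathbb E_s^{\pi_B}\sum_{t\ge0}\gamma^t r(s_t,a_t)\,\mathbf 1[Y_t\cap B=\emptyset]\,|Y_t|.$$
We set $\kappa_B(s)=0$ if $V_B(s)=0$. Bounded exposure is a stochastic counterpart of Assumption 3(ii) of [10].

Given a trained family $\mathcal F$, we compose constraints by following the best trained task that is at least as strict as the requested one:
$$\hat\pi_B(s)=\pi_{F(s)}(s),\qquad F(s)\in\operatorname*{arg\,max}_{F\in\mathcal F,\ F\supseteq B}V_F(s).\tag{1}$$
Ties are broken in a fixed order. The rule needs no optimization over actions.

**Theorem 4.** Let $q\ge1$ be an integer, $\kappa\ge1$, and $0<\varepsilon<1$. There is a family $\mathcal F$, independent of the environment, with
$$|\mathcal F|=O\big(q\,(9\kappa/\varepsilon)^{q+1}\log m\big),$$
such that for every $B$ with $|B|\le q$ and every state $s$,
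$$V_B^{\hat\pi_B}(s)\ge\Big(1-\varepsilon\,\frac{\kappa_B(s)}{\kappa}\Big)V_B(s).$$

**Theorem 5.** Let $q,\kappa\ge1$ be integers, and suppose $m=\lfloor\kappa/(4\varepsilon)\rfloor\ge q+\kappa$. Consider a scheme for finite MDPs with $m$ hazards that attains a $(1-\varepsilon)$ fraction of the optimal start value whenever $|B|\le q$ and the exposure is at most $\kappa$. Its size is at least $\frac18\binom mq$.

For fixed $q$, the exponent of $\kappa/\varepsilon$ in Theorem 4 is therefore within one of the lower bound.

## 5 Limitations

The lower bounds concern constructed environments and do not predict the behavior of composition on typical maps. They do not apply to an agent that observes the full map and plans on it, unless that observation is counted in its record. With $O(\log N)$ hazards, our bound on the episode length in Theorem 1 is quasipolynomial in $N$. Theorems 2 and 3 concern success with probability one. Theorem 4 guarantees near-optimal value, which does not imply zero violations, and it assumes that the base tasks are solved exactly.

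## 6 Conclusion and future work

Determinism is essential to the general guarantees of safety-aware composition. Under noise, logarithmically many single-cell hazards can force a composition scheme to hold a model of the entire grid world. Compact libraries remain possible when few constraints are active and exposure is small. Two questions remain open: whether Theorem 1 holds with $O(\log N)$ hazards and polynomial episode length at the same time, and which structural properties of a stochastic map allow many constraints to be composed.

**Broader impact.** Our results suggest that a safety guarantee proved for a deterministic model should not be carried over to a composed policy on a noisy system without further checks.

## References

[1] R. J. Aumann and S. Hart. Bi-convexity and bi-martingales. *Israel Journal of Mathematics*, 54, 1986.

[2] A. Barreto et al. Successor features for transfer in reinforcement learning. In *NeurIPS*, 2017.

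[3] T. Bergeron, Z. Serlin, and K. Leahy. Comp-LTL: Temporal logic planning via zero-shot policy composition. arXiv:2408.04215, 2024.

[4] M. Beynon and J. Buckle. On the planar monotone computation of Boolean functions. *Theoretical Computer Science*, 53, 1987.

[5] A. E. Holroyd. Sharp metastability threshold for two-dimensional bootstrap percolation. *Probability Theory and Related Fields*, 125, 2003.

[6] L. P. Kaelbling. Hierarchical learning in stochastic domains: Preliminary results. In *ICML*, 1993.

[7] N. Karpov, M. Pilipczuk, and A. Zych-Pawlewicz. An exponential lower bound for cut sparsifiers in planar graphs. arXiv:1706.06086, 2017.

[8] Karthik C. S. and M. Parter. Deterministic replacement path covering. arXiv:2008.05421, 2020.

[9] I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 8, 1999.

[10] K. Leahy, M. Mann, and Z. Serlin. Safety-aware task composition for discrete and continuous reinforcement learning. arXiv:2306.17033, 2023.

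[11] W. F. McColl. Planar crossovers. *IEEE Transactions on Computers*, C-30, 1981.

[12] G. Nangue Tasse, S. James, and B. Rosman. A Boolean task algebra for reinforcement learning. In *NeurIPS*, 2020.

[13] G. Nangue Tasse, S. James, and B. Rosman. Generalisation in lifelong reinforcement learning through logical composition. In *ICLR*, 2022.

[14] G. Nangue Tasse, D. Jarvis, S. James, and B. Rosman. Skill machines: Temporal logic skill composition in reinforcement learning. arXiv:2205.12532, 2022.

[15] J. Richens, D. Abel, A. Bellot, and T. Everitt. General agents contain world models. In *ICML*, 2025.

[16] E. Terrés-Caballero and H. van Hoof. A goal-set characterization of task composition in the Boolean task algebra. arXiv:2606.04053, 2026.

[17] O. Weimann and R. Yuster. Replacement paths and distance sensitivity oracles via fast matrix multiplication. *ACM Transactions on Algorithms*, 9, 2013.

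## A Supplementary Material

Throughout, policies may be randomized and history-dependent.

### A.1 Proof of Proposition 1

For each labeled state $z$, the record of $s$ stores the length and first action of a shortest nonempty path from $s$ to $z$ with no labeled interior state. The table stores these lengths for labeled $s$.

Any path to a goal splits at its labeled states into such segments. Replacing each segment by the stored one adds no symbols and no steps. The deployed policy therefore finds a best route in the graph on the start and the allowed labeled states, minimizing symbols first and length second. It then follows the stored actions. ∎

### A.2 Proof of Theorem 1

**Lemma 1 (Decoder).** Suppose a decoder is set to $t$.

(a) From a good lane, some stationary policy reaches the outlet in $O(N^3)$ expected steps and never visits a forbidden cell.

(b) From a bad lane, every policy visits a forbidden cell of the decoder, before reaching the outlet, with probability at least $\frac12N^{-7D}$.

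*Proof.* In stage $n$, let $d$ be the digit of weight $n$ and let $u=t\bmod n$. Call its entry lanes $r\le dn+u$ and its exit lanes $\ell\le u$ bad. These conventions agree between consecutive stages because $dn+u=t\bmod kn$. The outlet is good because $t\bmod1=0$.

(a) Define the *good region* of the stage by
$$G=\{r>dn+u\}\cup\{c>u\text{ and }r>u\}.$$
It contains the good entry lanes and no forbidden cell. At choice cells, play $\mathsf{horiz}$ if $c\le u$ and move south if $c>u$. We check that the agent stays in $G$ until it takes a good exit.

Suppose $c\le u$, so that $r>dn+u$. Lift and choice cells do not decrease the row. At a belt cell we have $\rho\le c\le u$, so $an+\rho>dn+u$ forces $a>d$. The belt then moves south to a row at least $(d+1)n>dn+u$.

Suppose $c>u$, so that $r>u$. A choice cell moves to row $r-1\ge c>u$. A southbound belt moves to a row at least $n>u$. An eastbound belt keeps the row and leads to a good exit.

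While $c\le u$, the successive values of the column form a simple random walk reflected at $0$. It reaches $u+1$ after $(u+1)^2\le n^2$ changes in expectation. Between changes the agent moves only north or only south, for at most $N$ steps. After reaching column $u+1$, it exits within $2N$ steps. Summing $O(Nn^2)$ over the stages gives $O(N^3)$.

(b) Suppose every bad exit of the stage leads to a forbidden cell with probability at least $p\le\frac12$. We show that every bad entry does so with probability at least $N^{-7}p$. Starting from $p=\frac12$, which holds vacuously for the last stage, this proves the claim.

From a lift cell with $r\le dn$, the agent rides up to the forbidden cell $(0,dn)$ with probability at least
$$(1-\lambda)^N\ge\tfrac12\ge p.\tag{2}$$

Now start from a lift cell with $dn<r\le dn+u$. With probability $\lambda$, the agent moves to $(1,r)$. From there, stop when $c=0$ or $c=\rho$. Until then the agent is on choice cells of block $d$, so the column is a martingale with values in $[0,u]$. The stopping time is almost surely finite, since only boundedly many south moves are possible and all other moves are unbiased. By optional stopping, the agent stops at a cell $(c,dn+c)$ with $1\le c\le u$ with probability at least $1/u\ge1/N$.

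If $d=0$, the belt carries it to the bad exit $c$. If $d\ge1$, the belts carry it south to $(c,dn)$. From there, stop at column $0$, at column $u+1$, or on an eastbound belt. The quantity $u+1-c$ is a martingale with values in $[0,N]$ and initial value at least $1$, and it stops almost surely for the same reason as before. Hence the agent stops with $c\le u$ with probability at least $1/N$.

In that event there are two cases. If the agent is on the lift, its row is at most $dn$ and (2) applies. If it is on an eastbound belt, then $r\le c\le u$ and it takes a bad exit. The total probability of reaching a forbidden cell is at least $\lambda N^{-2}p=N^{-7}p$. ∎

The trajectories counted in (b) use only rows $r\le dn+u$ of each stage. They never meet the door, so changing its action does not affect (b). In (a), the door only lets the agent leave the west decoder early.

**Lemma 2 (Module).** Consider task $(i,j)$, starting from the door of a module.

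(a) If the pinch is marked, some policy succeeds with probability one in $O(N^5/\delta)$ expected steps.

(b) If the pinch is unmarked, every policy succeeds with probability at most $1/N$.

*Proof.* Every array action increases $c^2+r^2$ in expectation by at least $1-2\lambda N\ge\frac12$. This quantity is at most $3N^2$ up to and including the step that leaves the array. So under any policy, the length $T$ of a stay in the array satisfies
$$\mathbb ET\le6N^2,\qquad\text{and hence}\qquad\lambda N\,\mathbb ET\le\tfrac12.\tag{3}$$

(a) In column $j$, play $\mathsf{vert}_W$ above the pinch, $\mathsf{vert}$ at the pinch, and $\mathsf{vert}_E$ below it. Elsewhere in $U\cup U'$, play $\mathsf{horiz}$. These actions never enter $P\cup P'$, and they leave the array only by good lanes. Inside the decoders, use Lemma 1(a). The agent never visits a forbidden cell.

From the door, the agent steps to $(1,N)$. It reaches $(j,N)$ before returning to the door with probability $1/j\ge1/N$. From $(j,N)$, stop at the first slip or on leaving the array. The quantity $N+1-r$ is a martingale starting at $1$. It ends at $0$ on a north exit, at $N+1$ on a south exit, and at no more than $N$ on a slip. A slip has probability at most $\lambda\mathbb ET$, so (3) gives
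$$1\le(N+1)\Pr(\text{south exit})+\tfrac12.$$
A south exit leads to the lottery. Thus an excursion from the door ends at the goal with probability at least $\delta/(4N^2)$, and otherwise returns to the door. Excursions are independent and have expected length $O(N^3)$. Wald's identity gives the claim.

(b) We first bound the risk from a cell of $P$. Let
$$h(c,r)=(j-c)(i+1-r).$$
On $P$ we have $h\ge1$. When the agent leaves $P$, it either reaches column $j$ or row $i+1$, where $h=0$, or it enters a bad lane, where $h\le N^2$.

The function $h$ is affine in each coordinate. Its expected change is therefore zero under $\mathsf{horiz}$ and $\mathsf{vert}$, and at least $-\lambda N$ under the other two actions. By (3), its expected value on leaving $P$ is at least $\frac12$. So the agent leaves $P$ by a bad lane with probability at least $1/(2N^2)$. The same holds for $P'$, using $(c-j)(r-i+1)$.

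At an unmarked pinch, every action moves east or west, into $P'$ or $P$, with probability at least $\lambda$. By Lemma 1(b), from any cell of $P\cup P'\cup\{(j,i)\}$ the agent visits a forbidden cell before the lottery with probability at least
$$\lambda\cdot\frac1{2N^2}\cdot\frac12N^{-7D}\ \ge\ \zeta:=N^{-7D-8}.$$

Every route from the door to the lottery meets this set. Indeed, the only other exits from $U$ are into the west and north decoders, which lead only back to the door. After an unsuccessful lottery, the road also returns to the door. The probability of reaching the lottery $v$ times without a violation is therefore at most $(1-\zeta)^v$. The success probability is at most
$$\sum_{v\ge1}(1-\zeta)^v\delta\le\delta/\zeta=1/N.\qquad∎$$

The last ingredient is the standard indexing bound [9].

**Lemma 3.** Let $X_1,\dots,X_K$ be independent and uniform on $\{1,\dots,R\}$, and let $Z$ be a random string of $b$ bits. Suppose $X_\ell$ is guessed correctly with probability $p_\ell$ from $Z$ and independent randomness. Then
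$$\frac1K\sum_\ell p_\ell\le\frac1R+\sqrt{\frac b{2K}}.$$

*Proof.* If $X_\ell$ and $Z$ were independent, the guess would be correct with probability $1/R$. Pinsker's inequality therefore gives $I(X_\ell;Z)\ge2(p_\ell-1/R)^2$. Independence of the $X_\ell$ gives $\sum_\ell I(X_\ell;Z)\le H(Z)\le b$. Apply the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 1.* There are $4R$ decoders. Each has $D(k-1)$ hazards, of which a task forbids at most $D$.

For (a), store $X$ in the table, enter module $X_{ij}$, and apply Lemma 2(a).

For (b), choose $X$ uniformly. Let $Z$ consist of the table and the records of the selector cells, at most $Rb$ bits in total. The choice of module depends only on $Z$, the task, and the policy's randomness, and it cannot be undone. By Lemma 3 with $K=(N-2)^2$, the choice equals $X_{ij}$ with average probability at most $1/R+\sqrt{Rb}/(N-2)$. After any other choice, Lemma 2(b) bounds the success probability by $1/N$, whatever the policy learns later. ∎

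### A.3 Proof of Theorems 2 and 3

Define the *doomed* cells as the smallest set that contains the forbidden cells and holes and is closed under the following rule. A nonabsorbing cell is doomed if each of its actions reaches a doomed cell with positive probability.

By induction, every policy from a doomed cell visits a forbidden cell or hole with positive probability. From any other cell, the agent can avoid doomed cells forever.

**Lemma 4.** Under task $(i,j)$, the door of a module is doomed if and only if the pinch is unmarked.

*Proof.* Suppose the pinch is marked. Let $\Sigma$ consist of $U$, $U'$, the pinch, the good regions of the decoders, the roads, and the goal. By the proofs of Lemmas 1(a) and 2(a), $\Sigma$ contains no forbidden cell, and each nonabsorbing cell of $\Sigma$ has an action that stays in $\Sigma$. No cell of $\Sigma$ is doomed, and $\Sigma$ contains the door.

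Suppose the pinch is unmarked. The proof of Lemma 2(b) shows that $P$, $P'$, and the pinch are doomed. Every array action can move south or east. The south and east neighbors of a cell of $U$ are either in this doomed set or are cells of $U$ closer to the pinch. By induction all of $U$ is doomed, and so is the door. ∎

#### A.3.1 Absorbing regions

We first prove Theorem 3. Let $B_{ij}$ contain the hazards forbidden by task $(i,j)$, together with all hazards below them on the same lift. Use the formula $\bigwedge_{p\in B_{ij}}\neg p$.

The good regions contain no hazard of $B_{ij}$. So in the marked module, the policy of Lemma 2(a) is almost surely absorbed in a satisfying state.

The trajectories counted in Lemma 1(b) stay in rows $r\le dn+u$, where every hazard belongs to $B_{ij}$. None of them can be stopped early by a satisfying state. Hence in the unmarked module $P$, $P'$, and the pinch remain doomed, and the proof of Lemma 4 shows that the door is doomed.

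The first action must therefore identify $X_{ij}$ with probability one. Lemma 3 with $R=2$ gives $b\ge(N-2)^2/2$. ∎

#### A.3.2 Lakes

To prove Theorem 2, we reproduce the doomed set of $\mathcal W_X$, with $R=2$, inside a lake.

**Triggers.** The closure rule at a cell of $\mathcal W_X$ can be given by a list of *triggers*. These are sets of neighbors, and the cell becomes doomed once all members of some trigger are doomed.

- A cell with one action has each of its successors as a singleton trigger.
- A choice cell has two triggers, each a pair of neighbors in perpendicular directions.
- A marked array cell has the four perpendicular pairs.
- An unmarked array cell has those four pairs and $\{\text{east},\text{west}\}$.
- The start has the single trigger $\{\text{north},\text{east}\}$, and goal cells have none.

Give unmarked array cells the additional trigger $\{\text{north},\text{south}\}$, so that any two neighbors suffice. Lemma 4 remains true. Adding triggers only enlarges the doomed set, and in the marked case each cell of $U\cup U'$ has at most one neighbor outside $\Sigma$. Following the roads back from the two doors, we see that exactly one of the two successors of the start is doomed. Which one it is determines $X_{ij}$.

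**Components.** In a lake with $0<\eta<1$, an action excludes exactly one direction. A cell therefore becomes doomed exactly when two of its open sides lead to doomed cells. We use three components.

- A *wire* is a tree of cells, each with one extra open side leading to a hole. If one of its cells, or a cell attached to it, is doomed, then the whole wire is doomed.
- A *gate* is a cell with no opening to a hole. It becomes doomed when two attached cells are.
- A *diode* from wire $A$ to wire $A'$ is a gate with two sides attached to $A$ and one to $A'$. If $A$ is doomed, so is $A'$. The gate cannot become doomed before $A$, so nothing passes backward.

**Tiles.** Replace each cell of $\mathcal W_X$ by a square tile. Adjacent tiles share a wire, called a *port*, at the middle of their common side. Each tile also has a *center*.

For an unmarked array cell, the center is a gate attached to all four ports. For the start, it is a gate attached to the north and east ports. For every other cell, the center is a wire, connected as follows.

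- There is a diode from the center to each port.
- For each singleton trigger, there is a diode from that port to the center.
- For each perpendicular pair, a gate in the corresponding corner is attached to the two ports and to a third wire. A diode leads from that wire to the center.

A corner gate becomes doomed only after both of its ports are, because its third wire can be doomed only through the gate. If the original cell carries a hazard, put that label on one cell of the center.

Each tile is a planar graph of maximum degree four, with its ports on the boundary in the correct order. Wire cells have degree at most three, not counting holes. There are finitely many tile types, so all can be drawn along grid lines in squares of one constant size. After doubling the coordinates, every wire cell has an unused neighboring cell, which we make its hole. We put walls on all remaining sides. The resulting lake has side $O(N)$.

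A port is doomed exactly when one of its adjacent centers is. As long as a center is not doomed, each of its ports therefore reports the status of the neighboring center. Induction on the order in which cells become doomed, applied in each direction, shows that a center is doomed exactly when its original cell is doomed under the triggers above.

**Start and goals.** Start the agent at the center of the start tile. Attach one goal cell to each of its two ports, and label no other cell as a goal. This does not change the doomed set. Exactly one of the two ports is doomed, and the start is not.

Consider the policy that chooses uniformly among actions that cannot reach a doomed cell. An undoomed nonabsorbing cell has at most one doomed open side, so this policy moves to each accessible undoomed neighbor with positive probability. The undoomed component of the start is finite and contains a goal. The policy therefore succeeds with probability one.

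Conversely, the only action at the start that cannot enter the doomed port is the one pointing away from it. A scheme that succeeds with probability one thus reveals $X_{ij}$ by its first action. Lemma 3 gives $b\ge(N-2)^2/2$. ∎

### A.4 Proof of Theorem 4

Let $M=\lceil2q\kappa/\varepsilon\rceil$ and $J=\lceil6M\ln m\rceil$. Choose $J$ independent uniform maps $h_\ell$ from the hazards to $\{1,\dots,M\}$. By the Chernoff bound, a given pair of hazards collides under more than $2J/M$ of the maps with probability at most $e^{-J/(3M)}\le m^{-2}$. We can therefore fix maps for which no pair does.

Let
$$\mathcal F=\{h_\ell^{-1}(C):\ 1\le\ell\le J,\ C\subseteq\{1,\dots,M\},\ |C|\le q\}.$$
Since $M\le3q\kappa/\varepsilon$, we have $|\mathcal F|\le J(eM/q)^q\le J(9\kappa/\varepsilon)^q$. This is the claimed size.

Fix $B$ with $|B|\le q$, and put $F_\ell=h_\ell^{-1}(h_\ell(B))$. Each $F_\ell$ belongs to $\mathcal F$ and contains $B$. A hazard outside $B$ lies in at most a $2q/M\le\varepsilon/\kappa$ fraction of these sets. For every hazard set $Y$, a union bound gives
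$$\frac1J\sum_\ell\mathbf 1[Y\cap F_\ell=\emptyset]\ \ge\ \mathbf 1[Y\cap B=\emptyset]\Big(1-\frac{\varepsilon|Y|}\kappa\Big).$$
Let $W=\max_{F\in\mathcal F,\,F\supseteq B}V_F$. Applying the inequality to $Y_t$ under $\pi_B$, and using $r\ge0$, we obtain
$$W(s)\ \ge\ \frac1J\sum_\ell V_{F_\ell}^{\pi_B}(s)\ \ge\ \Big(1-\varepsilon\frac{\kappa_B(s)}\kappa\Big)V_B(s).$$

It remains to show that switching between policies loses nothing. Use the Bellman equation for the set $F(s)$ chosen in (1), together with $F(s)\supseteq B$ and $0\le V_{F(s)}\le W$:
$$W(s)\le\mathbf 1[L(s)\cap B=\emptyset]\Big(r(s,\hat\pi_B(s))+\gamma\,\mathbb E\big[W(s')\mid s,\hat\pi_B(s)\big]\Big).$$
Since $W$ is bounded and $\gamma<1$, iterating gives $W\le V_B^{\hat\pi_B}$. ∎

### A.5 Proof of Theorem 5

For each set $C$ of $q$ hazards, choose $X_C\in\{1,2\}$ independently and uniformly. At the start, the agent irreversibly picks side $1$ or side $2$. It then picks a set $C$ of $q$ hazards.

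If its side differs from $X_C$, the episode ends with no reward. Otherwise, the environment draws a uniform set of $\kappa$ hazards outside $C$. It leads the agent through one state labeled with each of them, and then to a goal with a one-time unit reward. All rewarded trajectories have the same length, so we may divide out the discount.

For a task $B$ of size $q$, choosing side $X_B$ and then $C=B$ has value $1$ and exposure $\kappa$. On the other side, any rewarded choice has $C\ne B$. A fixed element of $B\setminus C$ is then visited with probability $\kappa/(m-q)\ge4\varepsilon$, so the value is at most $1-4\varepsilon$.

To attain value $1-\varepsilon$, the first action must equal $X_B$ with probability at least $3/4$. Lemma 3 with $R=2$ and $K=\binom mq$ gives $b\ge K/8$. ∎
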